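\documentclass[aps,prl,onecolumn]{revtex4-2}
\usepackage{amsmath,amssymb}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}
\title{Parametric level statistics in random matrix theory:\\ An elementary proof of the exact solution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Kanzieper's formula for the parametric density--density correlator of the Hermitian matrix ensemble $\exp(-\Tr v)$ under an independent GUE perturbation is proved by Lagrange interpolation, for every matrix size and every potential with a finite, nonzero partition function. The proof consists of two short computations. It needs no Harish-Chandra--Itzykson--Zuber integral, determinantal correlation functions, biorthogonal polynomials or Grassmann variables. The connection relation in the thermodynamic limit follows under explicit convergence and growth assumptions on the unperturbed weight and kernel.
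\end{abstract}

\maketitle

Parametric level statistics measure how much a spectrum remembers of its initial position after the Hamiltonian has been perturbed. For non--Gaussian invariant ensembles their universality was studied by Br\'ezin and Zee \cite{BZ} and by Hackenbroich and Weidenm\"uller \cite{HW}. For unitary symmetry and a Gaussian perturbation, Kanzieper \cite{K} found the exact density--density correlator. It is a double Gaussian transform built from the potential and the two--point kernel of the unperturbed ensemble. Two kinds of technique are available for deriving formulas of this type.

(i) The first computes the joint law of all the perturbed levels from the Harish-Chandra--Itzykson--Zuber integral and then uses its determinantal structure. Reference \cite{K} follows this route: it applies the Eynard--Mehta theorem \cite{EM} and finds the required biorthogonal polynomials by Grassmann integration. Claeys, Kuijlaars and Wang \cite{CKW}, who treat the perturbed spectrum alone, obtain the biorthogonal system more quickly by Weierstrass transforms. Inserted into the argument of Ref.~\cite{K}, this shortens the last step but leaves the group integral and the Eynard--Mehta theorem in place. The known kernel for a fixed initial matrix \cite{BH,J} also rests on the joint law of the levels, as does Katori's formulation of it through Lagrange polynomials \cite{Ka}.

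(ii) The second technique works with averaged ratios of characteristic polynomials. Guhr \cite{Gu} and Grela \cite{Gr} showed, using Grassmann integrals, that these obey diffusion equations in the spectral variables. The unperturbed ensemble enters through an initial condition, which has to be evaluated separately.

In this Letter we prove Kanzieper's formula by interpolating at the unperturbed levels. The argument is simpler than the earlier ones in three respects. (i) The joint law of the perturbed levels is never computed. The only fact borrowed from random matrix theory is the eigenvalue density of the unperturbed ensemble. (ii) The one diffusion equation that we need is checked directly from the resolvent identity. (iii) The non--Gaussian average reduces to one orthogonality relation in a single variable. This relation yields the theorem of Ermakov and Zolotukhin \cite{EZ,KL} that random interpolation averages to orthogonal projection, and it also yields the covariance identity that solves the problem. Equations (\ref{pde}), (\ref{rho}) and (\ref{mean}) below are thus known in substance, and are reproved here. Our contribution is their short derivation and their combination with the covariance identity, Eq.~(\ref{cov}).

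We first fix the setting and state the results. Let $H_0$ be an $N\times N$ Hermitian matrix with density ${\cal Z}_N^{-1}\exp\{-\Tr v(H_0)\}$, where $v:\mathbb R\to\mathbb R\cup\{+\infty\}$ is any measurable function with $0<{\cal Z}_N<\infty$. Its unordered eigenvalues have the law \cite{M}
\begin{equation}
\text{const}\times\Delta(x)^2\prod_{j=1}^N d\mu(x_j),\qquad
\Delta(x)=\prod_{i<j}(x_j-x_i),\qquad d\mu(x)=e^{-v(x)}dx .
\label{law}
\end{equation}
Polynomials of degree less than $N$ belong to $L^2(\mu)$ \cite{Moments}. Let $p_0,\dots,p_{N-1}$ be the orthonormal ones, and put
\[
k_N(x,z)=\sum_{n=0}^{N-1}p_n(x)p_n(z),\qquad
K_N(x,y)=e^{-v(x)/2}\,k_N(x,y)\,e^{-v(y)/2}.
\]
The perturbed matrix is $H_\phi=H_0+\phi H_1$, where $\phi>0$ and $H_1$ is independent of $H_0$, with density proportional to $\exp\{-\Tr H_1^2\}$. The connected correlator of level densities is defined by
\begin{equation}
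\Cov\bigl(\Tr f(H_0),\Tr h(H_\phi)\bigr)=\int dE'\,h(E')\int dE\,f(E)\,R_N^{(c)}(E,E';\phi)
\label{def}
\end{equation}
for bounded measurable $f$ and $h$. The theorem to be proved, Eq.~(4) of Ref.~\cite{K}, is that \emph{for all such $N$, $v$ and $\phi$,}
\begin{align}
R_N^{(c)}(E,E';\phi)={}&-\frac1\pi\iint d\sigma_1d\sigma_2\,e^{-\sigma_1^2-\sigma_2^2}\,
e^{\frac12[v(E'+i\phi\sigma_1)-v(E'+\phi\sigma_2)]}\,K_N(E,E'+i\phi\sigma_1)\nonumber\\
&\times\bigl[K_N(E'+\phi\sigma_2,E)-\delta(E'+\phi\sigma_2-E)\bigr].
\label{main}
\end{align}
Complex arguments occur only in the polynomial $e^{v(z)/2}K_N(E,z)=e^{-v(E)/2}k_N(E,z)$, so $v$ need not be analytic.

The two integrals in Eq.~(\ref{main}) factorize. From now on $\sigma,\sigma_1,\sigma_2$ are independent variables with density $\pi^{-1/2}e^{-\sigma^2}$, and angular brackets denote averages. Let $P$ be the orthogonal projection in $L^2(\mu)$ onto polynomials of degree less than $N$; its kernel is $k_N$. Let
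\[
g_y(x)=\langle\delta(y+\phi\sigma-x)\rangle=(\sqrt\pi\,\phi)^{-1}e^{-(x-y)^2/\phi^2}.
\]
Then Eq.~(\ref{main}) reads
\begin{equation}
R_N^{(c)}(E,E';\phi)=e^{-v(E)}\,\bigl\langle k_N(E,E'+i\phi\sigma)\bigr\rangle\,\bigl[(1-P)g_{E'}\bigr](E),
\label{fact}
\end{equation}
and this is the form in which we prove it.

For the thermodynamic limit, allow $v$ to depend on $N$ and unfold by $E=E_N+s/\nu_N$, $\phi=X/\nu_N$, with $\nu_N>0$. The unfolded matrices form a model of the same kind, with strength $X$, potential $v_N(s)=v(E_N+s/\nu_N)$, kernel $\nu_N^{-1}K_N$ and correlator $\nu_N^{-2}R_N^{(c)}$. When discussing the limit we write $K_N$, $k_N$, $\mu$, $R_N^{(c)}$ and $g_y$ for the unfolded objects. Reference \cite{K} gives no conditions for taking the limit under the integral sign, so we supply them. Fix real $s,s'$ and $X>0$. Write $v_N(y)=c_N+b_Ny+u_N(y)$, with real constants $c_N,b_N$ of our choice, and assume:

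(a) The entire functions $\kappa_N(z)=e^{u_N(z)/2}K_N(s,z)=e^{-[v_N(s)+c_N+b_Nz]/2}k_N(s,z)$ converge locally uniformly in $\mathbb C$ to a function $\kappa\not\equiv0$ of order less than two.

(b) The weights $e^{-u_N}$ converge to $e^{-u}$ in $L^1(g_{s'}(y)dy)$ and at the point $s$, with $u(s)$ finite.

\noindent \emph{Then $R_N^{(c)}(s,s'+b_NX^2/4;X)$ converges to}
\begin{align}
R^{(c)}(s,s';X)={}&-\frac1\pi\iint d\sigma_1d\sigma_2\,e^{-\sigma_1^2-\sigma_2^2}\,
F_X(s',\sigma_1,\sigma_2)\,K(s,s'+iX\sigma_1)\nonumber\\
&\times\bigl[K(s'+X\sigma_2,s)-\delta(s'+X\sigma_2-s)\bigr].
\label{limit}
\end{align}
Here $K(s,z)=K(z,s)=e^{-u(z)/2}\kappa(z)$ and $F_X=\exp\{\frac12[u(s'+iX\sigma_1)-u(s'+X\sigma_2)]\}$. As before, the values of $u$ off the real axis cancel. With $b_N=0$ this is the connection relation, Eqs.~(5)--(7) of Ref.~\cite{K}. It applies to the two types of confinement as follows.

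(i) For soft confinement, take a fixed $v$ whose moment problem is indeterminate. By Krein's criterion this holds if all moments of $\mu$ are finite and $\int v(E)(1+E^2)^{-1}dE<\infty$. By a theorem of M.~Riesz, $\sum_n|p_n(z)|^2$ then converges locally uniformly and is $O(e^{\varepsilon|z|})$ for every $\varepsilon>0$ \cite{A}. Hence (a) and (b) hold wherever $v(s)$ is finite, with no unfolding and $u_N=v$. Equation (\ref{main}) therefore remains valid at $N=\infty$.

(ii) For strong confinement, take for illustration $v=NV(E)-2\alpha\log|E|$, where $\alpha>-1/2$ and $V$ is a confining polynomial. Unfold at a fixed point $E_*$, with $\nu_N\propto N$ in the bulk and at the origin, or $\nu_N\propto N^{2/3}$ at a soft edge. Choose $b_N=NV'(E_*)/\nu_N$. Since $N/\nu_N^2\to0$ and $V''$ is bounded below, the difference between $NV(E_*+y/\nu_N)$ and its tangent tends to zero and is at least $-o(1)y^2$. So (b) holds with $u=0$ if $E_*\ne0$, and with $u(y)=-2\alpha\log|y|$ if $E_*=0$ and $s\neq0$. Assumption (a) expresses the universality of the unperturbed kernel, which is an input here as it is in Ref.~\cite{K}. The sine, Bessel and Airy kernels meet its growth condition, with orders $1$, $1$ and $3/2$. One qualification to Ref.~\cite{K} is needed: unless $V'(E_*)=0$, the value $F_X=1$ quoted there for the bulk and the edge requires the shift $b_NX^2/4$. This shift is the mean drift of the levels; compare Ref.~\cite{CKLW}.

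We now prove Eq.~(\ref{fact}). The eigenvalues $x_1,\dots,x_N$ of $H_0$ are almost surely distinct. For a function $\psi$, let
\[
L\psi(z)=\sum_{j=1}^N\psi(x_j)\,\ell_j(z),\qquad \ell_j(z)=\prod_{i\ne j}\frac{z-x_i}{x_j-x_i},
\]
be the polynomial of degree less than $N$ that agrees with $\psi$ at these points. We average first over $H_1$ and then over $H_0$.

(i) For Hermitian $H$, $z\in\mathbb C$ and $\operatorname{Im}w>0$, set
\[
G=\frac{\det(z-H)}{\det(w-H)}=1+(z-w)\,\Gamma(H;z,w).
\]
The function $\Gamma$ is a polynomial of degree less than $N$ in $z$, and it equals $(w-z)^{-1}$ when $z$ is an eigenvalue of $H$. At $z=w$ it equals $\partial_zG$. Therefore
\begin{equation}
\Gamma(H_0;z,w)=\sum_j\frac{\ell_j(z)}{w-x_j},\qquad \Gamma(H;w,w)=\Tr\,(w-H)^{-1}.
\label{ends}
\end{equation}

Let $e_a$ be an orthonormal basis of the Hermitian matrices for the trace form, let $\partial_a$ be the derivative along $e_a$, and put $\nabla^2=\sum_a\partial_a^2$. With $A=(z-H)^{-1}$ and $B=(w-H)^{-1}$ we have $\partial_aG=G\Tr[(B-A)e_a]$, $\partial_aA=Ae_aA$ and $\partial_aB=Be_aB$. Using $\sum_a(e_a)_{ij}(e_a)_{kl}=\delta_{il}\delta_{jk}$, we find
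\begin{align*}
\nabla^2G/G&=\Tr(A-B)^2-(\Tr A)^2+(\Tr B)^2,\\
\partial_z^2G/G&=(\Tr A)^2-\Tr A^2,\\
\partial_w^2G/G&=(\Tr B)^2+\Tr B^2.
\end{align*}
Put $D=\nabla^2+\partial_z^2-\partial_w^2$. These three lines and the resolvent identity $B-A=(z-w)AB$ give
\[
DG=-2G\Tr AB=\frac{2G(\Tr A-\Tr B)}{z-w}=\frac{2(\partial_z+\partial_w)G}{z-w}=2(\partial_z+\partial_w)\Gamma .
\]
On the other hand, the product rule gives $DG=(z-w)D\Gamma+2(\partial_z+\partial_w)\Gamma$. Hence
\begin{equation}
D\Gamma=0 ,
\label{pde}
\end{equation}
first for $z$ different from $w$ and from the eigenvalues of $H$, and then for all $z$ by continuity.

Keep $H_0$ fixed and consider, for $0\le t\le1$,
\[
I(t)=\bigl\langle\Gamma\bigl(H_0+\sqrt t\,\phi H_1;\;w+i\sqrt{1-t}\,\phi\sigma_1,\;w+\sqrt{1-t}\,\phi\sigma_2\bigr)\bigr\rangle .
\]
The function $\Gamma$ is a polynomial divided by $\det(w-H)$, and $|\det(w-H)|\ge(\operatorname{Im}w)^N$. At fixed $\operatorname{Im}w$, it and its derivatives therefore grow at most polynomially. So $I$ is continuous on $[0,1]$ and may be differentiated under the average on $(0,1)$. The coordinates of $H_1$ are independent copies of $\sigma$. The Gaussian rule $\langle\sigma F(\sigma)\rangle=\frac12\langle F'(\sigma)\rangle$ then gives $I'(t)=\frac14\phi^2\langle D\Gamma\rangle=0$. By Eq.~(\ref{ends}), the equality $I(1)=I(0)$ says that
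\[
\bigl\langle\Tr\,(w-H_\phi)^{-1}\bigr\rangle_{H_1}
=\sum_j\bigl\langle\ell_j(w+i\phi\sigma)\bigr\rangle_\sigma\int\frac{g_y(x_j)\,dy}{w-y}.
\]
The first factor in each term is a polynomial in $w$ with real coefficients, because the odd moments of $\sigma$ vanish. The second extends continuously to real $w$, where its imaginary part is $-\pi g_w(x_j)$. By Stieltjes inversion, the mean level density of $H_\phi$ at fixed $H_0$ is
\begin{equation}
\rho(y\,|\,H_0)=\bigl\langle (Lg_y)(y+i\phi\sigma)\bigr\rangle_\sigma .
\label{rho}
\end{equation}

(ii) It remains to average an interpolation polynomial over the law (\ref{law}). Take $\psi\in L^2(\mu)$ and put $r=(1-P)\psi$. Since $L$ fixes polynomials of degree less than $N$, we have $L\psi=P\psi+Lr$.

The product $\ell_j(z)\Delta(x)$ is the Vandermonde product with $x_j$ replaced by $z$, so it does not depend on $x_j$. The other factor $\Delta(x)$ in Eq.~(\ref{law}) has degree $N-1$ in $x_j$, so it is orthogonal to $r$. Thus
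\begin{equation}
\int r(x_j)\,\ell_j(z)\,\Delta(x)^2\,d\mu(x_j)=0 .
\label{orth}
\end{equation}
The integrand is the product of $r(x_j)\ell_j(z)\Delta(x)$ and $\Delta(x)$, both in $L^2(\mu^{\otimes N})$, so we may always integrate over $x_j$ first. It follows that $\langle Lr\rangle=0$, that is,
\begin{equation}
\langle L\psi\rangle=P\psi\qquad\text{for every }\psi\in L^2(\mu).
\label{mean}
\end{equation}
The fluctuating part of $L\psi$ is therefore $Lr$, and for bounded $f$
\begin{equation}
\Cov\bigl(\Tr f(H_0),L\psi\bigr)=\sum_{i,j}\bigl\langle f(x_i)\,r(x_j)\,\ell_j\bigr\rangle
=\bigl\langle L(fr)\bigr\rangle=P\bigl[f\,(1-P)\psi\bigr].
\label{cov}
\end{equation}
Indeed, the terms with $i\ne j$ vanish by Eq.~(\ref{orth}). The terms with $i=j$ add up to $L(fr)$, to which Eq.~(\ref{mean}) applies.

Equation (\ref{cov}) is an identity between polynomials of degree less than $N$. Take $\psi=g_{E'}$, evaluate at $E'+i\phi\sigma$ and average over $\sigma$. By Eq.~(\ref{rho}),
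\[
\Cov\bigl(\Tr f(H_0),\rho(E'|H_0)\bigr)=\int d\mu(E)\,f(E)\,\bigl\langle k_N(E,E'+i\phi\sigma)\bigr\rangle\,\bigl[(1-P)g_{E'}\bigr](E).
\]
Now integrate against $h(E')$. Since $\rho\ge0$ has total mass $N$, Fubini's theorem turns the left side into the covariance in Eq.~(\ref{def}). This proves Eq.~(\ref{fact}), and with it the exact solution, Eq.~(\ref{main}).

The limit (\ref{limit}) is obtained by passing to the limit in each factor. Apply Eq.~(\ref{main}) to the unfolded model at the points $s$ and $s'+b_NX^2/4$, and complete the square in both integrals. In the first, substitute $\sigma_1=\sigma+ib_NX/4$ and move the contour back to the real axis, which is allowed because the integrand is a polynomial times a Gaussian. In the second, substitute $\sigma_2=\sigma-b_NX/4$. The resulting constants $\exp\{\pm(c_N/2+b_Ns'/2+b_N^2X^2/16)\}$ cancel, and we get
\begin{equation}
R_N^{(c)}\Bigl(s,s'+\frac{b_NX^2}4;X\Bigr)=\bigl\langle\kappa_N(s'+iX\sigma)\bigr\rangle
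\Bigl[g_{s'}(s)e^{-u_N(s)/2}-\int g_{s'}(y)e^{-u_N(y)/2}K_N(y,s)\,dy\Bigr].
\label{unf}
\end{equation}

By (b), $g_{s'}e^{-u_N/2}$ converges to $g_{s'}e^{-u/2}$ in $L^2(\mathbb R)$. By (a) and (b), the functions $K_N(\cdot,s)=e^{-u_N/2}\kappa_N$ converge to $K(\cdot,s)$ in $L^2$ on bounded intervals. Their squared norms equal $K_N(s,s)$ and are bounded, so they converge weakly in $L^2(\mathbb R)$. The square bracket in Eq.~(\ref{unf}) therefore has the required limit.

For the first factor we use the classical fact that $k_N(s,\cdot)$ has only real zeros \cite{Zeros}. Summing over these zeros $\zeta$, we see that
\[
m_N(\tau)=\log\bigl|\kappa_N(s'\pm iX\sqrt\tau)\bigr|=\text{const}+\tfrac12\sum_\zeta\log\bigl[(s'-\zeta)^2+X^2\tau\bigr]
\]
is nondecreasing and concave for $\tau>0$. Its limit $m(\tau)$ is finite by Hurwitz's theorem, and is $o(\tau)$ because $\kappa$ has order less than two. Choose $T>1$ with $m(T)-m(1)<(T-1)/2$. For large $N$ the same inequality holds for $m_N$, and monotonicity and concavity give $m_N(\tau)\le m_N(T)+\tau/2$ for all $\tau>0$. Hence $|\kappa_N(s'+iX\sigma)|\le Ce^{\sigma^2/2}$ with $C$ independent of $N$. Dominated convergence now gives Eq.~(\ref{limit}).

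To summarize, the exact parametric correlator follows from two properties of Lagrange interpolation at the unperturbed levels. The average over the GUE turns the level density into a transform of an interpolated Gaussian, Eq.~(\ref{rho}). The covariance of an interpolation polynomial with a linear statistic is $Pf(1-P)$, Eq.~(\ref{cov}). The factors $P$ and $1-P$ account for the kernel $K_N$ and the combination $\delta-K_N$ in Kanzieper's formula. At finite $N$ neither step distinguishes soft from strong confinement. The distinction arises only in checking assumptions (a) and (b) for the thermodynamic limit.

\begin{thebibliography}{99}
\bibitem{Moments} Since ${\cal Z}_N<\infty$, the polynomial $\prod_{j\ge2}(x-x_j)^2$ is $\mu$--integrable in $x$ for $\mu^{\otimes(N-1)}$--almost every $(x_2,\dots,x_N)$. The sum of two such polynomials without common zeros is at least a positive multiple of $(1+x^2)^{N-1}$.
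\bibitem{Zeros} A nonreal zero $\zeta$ would give $k_N(s,x)=|x-\zeta|^2q(x)$ for real $x$, with a real polynomial $q\not\equiv0$ of degree at most $N-3$. The reproducing property would then give $\int k_N(s,x)(x-s)^2q(x)\,d\mu(x)=0$, although the integrand is positive almost everywhere.
\end{thebibliography}

\end{document}
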